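# Set It and Reset It: Strip Cover Is NP-Hard, and Linear Drain Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Strip Cover problem, battery-powered sensors must keep a segment covered for as long as possible, and each may change its radius finitely many times. Bar-Noy, Baumer and Rawitz gave a $\frac32$-approximation when batteries drain linearly in the radius. They asked whether the problem is NP-hard and whether their ratio can be improved. We answer both questions. The problem is NP-hard, even with unit batteries. It has a fully polynomial approximation scheme whose running time is nearly linear in $1/\varepsilon$, and under the Strong Exponential Time Hypothesis no smaller power of $1/\varepsilon$ is possible.

We also show that linear drain is exactly where hardness begins. Suppose radius $\rho$ drains a battery at rate $\rho^\alpha$, for a fixed rational $\alpha>0$. The problem is NP-hard for every $\alpha\ge1$. For every $\alpha<1$, it can be solved to within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

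**Keywords:** strip cover, barrier coverage, network lifetime, NP-hardness, fine-grained complexity.

## 1 Introduction

Consider $n$ sensors at fixed locations on a segment that must be watched without interruption. A sensor with a larger radius sees more of the segment but empties its battery sooner. In Strip Cover we may adjust the radii as time passes, and we want to postpone the first moment at which some point is unwatched.

More precisely, an instance consists of locations $x\in[0,1]^n$ and battery charges $b\in\mathbb{Q}_{>0}^n$. A schedule of *lifetime* $T$ gives each sensor a piecewise constant radius $\rho_i(t)$ with $\int_0^T\rho_i(t)\,dt\le b_i$. The ranges $[x_i-\rho_i(t),x_i+\rho_i(t)]$ must cover $[0,1]$ at every time $t\le T$.

**Motivation.** Bar-Noy, Baumer and Rawitz [3] proved NP-hardness for Set Once Strip Cover (OnceSC), in which each sensor receives one radius and one activation time. Their reduction depends on batteries being indivisible. With resets, a battery can be divided freely, and the problem becomes a linear program with infinitely many variables. It is therefore natural to ask whether resets remove the hardness, and how much of the approximation factor $\frac32$ of [3] is necessary.

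**Models.** Following a suggestion in [3], we allow a *drain exponent* $\alpha>0$ and require $\int_0^T\rho_i(t)^\alpha\,dt\le b_i$. We call this problem $\mathrm{SC}_\alpha$, so Strip Cover is $\mathrm{SC}_1$. Throughout, $\alpha$ is a fixed rational number. Constants and degrees of polynomials may depend on it.

**Related work.** Bar-Noy and Baumer [2] introduced Strip Cover with unit batteries. In [3] it is shown that RoundRobin, which uses one sensor at a time, has ratio exactly $\frac32$, and that duty cycle algorithms do no better. The NP-hardness of Strip Cover is left open there. Poss and Rawitz [7] proved that OnceSC is strongly NP-hard for $\alpha=1$ and NP-hard for $\alpha>1$, and gave approximation algorithms for several variants. We know of no published hardness result for Strip Cover, and of no published ratio below $\frac32$. For fixed radii in the plane, Sanders and Schieferdecker [8] showed that lifetime maximization is NP-complete.

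Fan et al. [5] studied the problem of finding a *single* cover of minimum cost. They solved it for finite sets of allowed radii. For radii chosen from given intervals they proved NP-hardness, and gave an approximation scheme when the cost is linear. A weighted version of this problem is the separation problem for our dual linear program, so theirs is the closest earlier hardness result. Treating lifetime maximization as a fractional packing of covers is standard; see, e.g., Berman et al. [4].

**Our results.** We prove that $\mathrm{SC}_\alpha$ is NP-hard for every $\alpha\ge1$, even with unit batteries (Section 3). For $\alpha=1$ a sharper construction shows that it is NP-hard to decide whether the trivial upper bound $2\sum_i b_i$ is attained. It also gives a tight lower bound on the cost of accuracy under the Strong Exponential Time Hypothesis, SETH (Section 4). The matching approximation scheme, which combines standard tools, is in Section 5.

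In Section 6 we show that the hardness cannot be extended to any $\alpha<1$ unless P = NP. In that range, every minimum-cost cover uses a bounded number of sensors, whatever positive weights the sensors carry.

The table gives the time needed for ratio $1+\varepsilon$, omitting factors polynomial in the input length and $\log(1/\varepsilon)$. The lower bounds hold for every $\zeta>0$, even with unit batteries.

| Drain exponent | Achievable | Impossible under SETH |
|---|---|---|
| $\alpha<1$ | $1$ | – |
| $\alpha=1$ | $1/\varepsilon$ | $(1/\varepsilon)^{1-\zeta}$ |
| $\alpha>1$ | $1/\varepsilon$ | $(1/\varepsilon)^{1/2-\zeta}$ |

## 2 Preliminaries

**Problems.** Let $U$ be the segment to be covered. A *cover* is a vector $\rho\ge0$ of radii whose ranges cover $U$. Sensor $i$ is *active* if $\rho_i>0$, and the active sensors alone already cover $U$. A schedule is a finite list of covers with durations. We may assume that no radius in a schedule exceeds $|U|$.

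The input is rational and has length $L$. We write $\mathrm{Opt}$ for the supremum of the lifetimes, and $B=\sum_i b_i$. For $0<\varepsilon\le\frac12$, a *$(1+\varepsilon)$-estimate* is a number in $[\mathrm{Opt}/(1+\varepsilon),\mathrm{Opt}]$. Our lower bounds apply to estimates, while our algorithms output schedules.

The reductions use $U=[0,2N]$ for an integer $N$. Shrinking this segment to $[0,1]$ multiplies all lifetimes by $(2N)^\alpha$. They start from Partition: given positive integers $a_i$ with sum $A$, are there signs for which $\sum_i\pm a_i=0$?

**Maximum lifetime.** The *waste* of a cover is $W(\rho)=2\sum_i\rho_i-|U|\ge0$. A cover with zero waste is a *tiling*. Integrating the waste over time gives the following form of the area bound of [3].

**Observation 1.** *For $\alpha=1$, a schedule of lifetime $T$ satisfies*
$$2B-T|U|=\int_0^TW(\rho(t))\,dt+2\cdot(\text{total unused charge}).$$

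**Linear programming.** The best schedule that uses only covers from a finite family $\mathcal C$ is given by
$$\mathrm{LP}(\mathcal C):\qquad \max\sum_{\rho\in\mathcal C}t_\rho\quad\text{subject to}\quad\sum_{\rho\in\mathcal C}t_\rho\,\rho_i^\alpha\le b_i\ \text{ for all } i,\qquad t\ge0 .$$
For weights $w\ge0$, let $\mathrm{cost}_w(\rho)=\sum_iw_i\rho_i^\alpha$. The dual program minimizes $\sum_iw_ib_i$ subject to $\mathrm{cost}_w(\rho)\ge1$ for all $\rho\in\mathcal C$. Integrating the cost over time gives:

**Observation 2.** *If $w\ge0$ and every cover has cost at least $1$, then $\mathrm{Opt}\le\sum_iw_ib_i$.*

**Displaced sensors.** The *sites* of $[0,2N]$ are the points $s_j=2j-1$, for $1\le j\le N$. In our reductions each sensor $i$ belongs to a site and is located at that site plus a small *displacement* $d_i$. Let $D=\sum_i|d_i|$. The next two lemmas relate tilings to vanishing signed sums of displacements.

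**Lemma 3.** *Suppose $2D<1$. Split the sites into consecutive blocks of odd sizes $z_1,\dots,z_m$. At the middle site of block $k$ choose a sensor, and call its displacement $d_k$. If $\sum_k(-1)^kd_k=0$, then the chosen sensors form a tiling with radii $z_k+u_k$. Here $u_k$ is a linear function of $(d_1,\dots,d_m)$, and $|u_k|\le2\sum_{i=1}^m|d_i|$.*

*Proof.* Let $q_k=2(z_1+\dots+z_k)$. Define $g_0=0$ and $g_k=2d_k-g_{k-1}$, so that $g_m=0$. The interval $[q_{k-1}+g_{k-1},\,q_k+g_k]$ is centered at the $k$th sensor. Its radius is $z_k+u_k>0$, where $u_k=d_k-g_{k-1}$. These intervals tile $U$. ∎

**Lemma 4.** *Let $\rho$ be a cover whose waste $W$ satisfies $W+2D<1$. Then there is a set $I$ of active sensors such that:*

1. *$I$ contains every sensor with $2\rho_i>W$;*
2. *$I$ contains at most one sensor from each site;*
3. *$\left|\sum_{i\in I}\pm d_i\right|\le W/2$ for some choice of signs.*

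*Proof.* Let $I$ be a minimal set of sensors whose ranges cover $U$. Number them $1,\dots,m$ from left to right, with ranges $[l_k,r_k]$. Put $r_0=0$ and $l_{m+1}=2N$, and define the overlaps $o_k=r_k-l_{k+1}\ge0$ for $0\le k\le m$. Then
$$W=\sum_{k=0}^mo_k+2\sum_{i\notin I}\rho_i,$$
which proves the first property.

Let $s(k)$ be the site of sensor $k$. Define even integers by $q_0=0$ and $q_k=2s(k)-q_{k-1}$, and let $g_k=l_{k+1}-q_k$. Since $l_k+r_k=2s(k)+2d_k$, we have
$$g_0=-o_0,\qquad g_k=2d_k-g_{k-1}-o_k .$$
Hence $|g_m|\le2D+W<1$. But $g_m=2N-q_m$ is an integer, so it is zero. Unrolling the recurrence gives $2\left|\sum_k(-1)^kd_k\right|\le W$, which is the third property.

Finally, $\rho_k=(s(k)-q_{k-1})+(d_k-g_{k-1})$. The first term is an odd integer, and the second has absolute value at most $2D+W<1$. Since $\rho_k>0$, the first term is positive. Thus $q_{k-1}<s(k)<q_k$ for every $k$, and the sites are distinct. ∎

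## 3 Strip Cover Hardness Result

In this section we place two sensors at every site. A solution of Partition and its negation give two tilings, which together use the batteries almost perfectly. If there is no solution, almost every moment of a good schedule has positive waste. The first loss is quadratic in the displacements and the second is linear, so small displacements separate the two cases.

**Theorem 1.** *For every $\alpha\ge1$, $\mathrm{SC}_\alpha$ is NP-hard, even with unit batteries at distinct locations. More precisely, a Partition instance with $N$ numbers and sum $A$ reduces in polynomial time to computing one $(1+\varepsilon)$-estimate for such an instance, with $1/\varepsilon=O(N^5A^2)$.*

*Proof.* Let $C$ be a sufficiently large integer depending only on $\alpha$, and set
$$\eta=\frac1{CN^4A^2},\qquad\theta=\eta A,\qquad\delta=\frac\eta{2N}.$$
Then $\delta\le\eta\le\theta\le1/C$ and $N^4\theta^2=\eta/C$. At site $j$ place two unit-battery sensors, with displacements $\eta a_j$ and $-\eta a_j$. We show that $\mathrm{Opt}\ge2/(1+\delta/2)$ for yes-instances, and that $\mathrm{Opt}\le2/(1+\delta)$ for no-instances. The theorem follows with $\varepsilon=\delta/4$.

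*Yes-instances.* Choose $d_j\in\{\pm\eta a_j\}$ with $\sum_j(-1)^jd_j=0$. Apply Lemma 3, with blocks of size one, to $d$ and to $-d$. We obtain two tilings on disjoint sets of sensors, with radii $1+u_j$ and $1-u_j$, where $|u_j|\le2\theta$. Run each for one time unit, with the following correction.

Fix a site $j$ and let $v=|u_j|$. The sensor with radius $1+v$ lasts only $(1+v)^{-\alpha}=1-\phi$ time units, where $\phi\le\alpha v\le2\alpha\theta$. For the missing time $\phi$, the other sensor of the site replaces it, using radius $1+4\theta$. This suffices because the two are at most $2\theta$ apart. Since $1-v\le1/(1+v)$, the second sensor consumes
$$(1-v)^\alpha+\phi(1+4\theta)^\alpha\le1-\phi+\phi(1+8\alpha\theta)\le1+16\alpha^2\theta^2\le1+\delta/2 .$$
Dividing all durations by $1+\delta/2$ makes the schedule feasible.

*No-instances.* Suppose a schedule has lifetime $T\ge2/(1+\delta)$. Choose a time uniformly from $[0,T]$. If the two radii at site $j$ are then $\rho\ge\rho'$, let $R_j=(\rho^\alpha+\rho'^\alpha)^{1/\alpha}\le4N$. The batteries give $\mathbb E R_j^\alpha\le2/T\le1+\delta$, so by Jensen's inequality
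$$\mathbb ER_j\le1+\delta. \tag{1}$$

Call the time *bad* if some $R_j<\frac12$. We first show that bad times are rare. The intervals with centers $s_j$ and radii $Q_j=R_j+\theta$ cover $U$, so $\sum_jQ_j\ge N$. The function $f(y)=25N^2-(y-N)^2$ is nonnegative on these intervals, and
$$\int_{s-r}^{s+r}f(y)\,dy=2rf(s)-\tfrac23r^3 .$$
The sum of their integrals is at least $\int_Uf=\sum_j(2f(s_j)-\frac23)$. Therefore
$$\sum_j(Q_j^3-1)\le3\sum_jf(s_j)(Q_j-1).$$
The identity $Q^3-1=3(Q-1)+(Q-1)^2(Q+2)$ shows that the left side is at least $2\sum_j(Q_j-1)^2$. By (1), $\mathbb E(Q_j-1)\le2\theta$, and hence $\mathbb E\sum_j(Q_j-1)^2\le75N^3\theta$. At a bad time this sum is at least $\frac1{16}$. So the probability $P$ of a bad time satisfies
$$P\le1200N^3\theta. \tag{2}$$

Let $Z=2\sum_jR_j-2N$. At every time, $Z\ge-2N\theta$. We claim that $Z\ge2\eta$ at times that are not bad.

At such a time, $R_j\ge\rho'+2\theta$ at each site. This is clear if $\rho'\le\rho-2\theta$. Otherwise $\rho\ge R_j/2\ge\frac14$ gives $\rho'\ge\frac18$, and then
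$$R_j-\rho'\ge(2^{1/\alpha}-1)/8\ge2\theta .$$
Thus the sensor with the larger radius, if given radius $R_j$, covers both ranges at its site. Doing this at every site yields a cover of waste $Z$ with exactly one active sensor per site. If $Z<2\eta$, then Lemma 4 applies and $I$ consists of all $N$ active sensors. This gives $|\sum_j\pm a_j|<1$, which is impossible in a no-instance. The claim follows.

By the claim and (2),
$$\mathbb EZ\ge2\eta(1-P)-2N\theta P\ge2\eta-4800N^4\theta^2>\eta .$$
But (1) gives $\mathbb EZ\le2N\delta=\eta$, a contradiction. ∎

## 4 A Tight Lower Bound for Linear Drain

The gap in Theorem 1 is about $1/A^2$, because even yes-instances lose a little energy. For $\alpha=1$ we now remove this loss, which lets the gap grow to about $1/A$.

The difficulty is that the energy a sensor spends in a tiling depends on the unknown solution of Partition. We therefore add sensors that can use up the leftover energy without waste, whatever the solution is. They are arranged so that they create no false solutions.

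### 4.1 The Construction

Let $a_1,\dots,a_m$ be an instance of Partition. Append a zero if necessary so that $m$ is even. Set
$$M=2A,\qquad\eta=\frac1{240mA},\qquad N=2m+9 .$$
The middle site, with index $h=m+5$, is the *hub*. The $m$ sites with indices $h\pm4,h\pm6,\dots,h\pm(m+2)$ are the *item sites*, one for each $a_i$.

Let $e_k$ be the $k$th unit vector of $\mathbb R^N$, and let $\Delta^k=2e_k-e_{k-1}-e_{k+1}$ for $2\le k\le N-1$. Define
$$v^1=\mathbf 1,\qquad v^k=\mathbf 1+\Delta^k\quad(2\le k\le N-1),\qquad\pi=N^4\sum_{k=1}^{N-1}v^k .$$
Each $v^k$ is the radius vector of a tiling by sensors located exactly at the sites.

All sensors have unit batteries, and there are four kinds.

- The item site of $a_i$ has two *item sensors*, with displacements $\eta(M+a_i)$ and $\eta(M-a_i)$.
- Each item sensor has a *partner* at the hub, with the opposite displacement.
- The hub has two *key sensors*, with displacements $\eta mM$ and $-\eta mM$.
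- Every site $j$ has $\pi_j$ *plain sensors*, with displacement zero.

There are $n=O(m^6)$ sensors, and $D=6mM\eta=\frac1{20}$. By taking turns, the plain sensors at site $j$ can act as one sensor with battery $\pi_j$. By Observation 1, $\mathrm{Opt}\le n/N$.

### 4.2 Emptying Every Battery

**Lemma 5.** *For a yes-instance there is a schedule of lifetime $n/N$.*

*Proof.* By Observation 1, it suffices to empty every battery using only tilings. We obtain the tilings from Lemma 3, so each radius is within $\frac1{10}$ of its block size. Blocks that are not mentioned have size one and use plain sensors.

All blocks have odd size. Hence a block of size $z$ centered at site $j$ has index congruent to $j-(z-1)/2$ modulo $2$. The hub and the item sites have indices of the same parity. So at these sites, blocks of sizes $1$ and $5$ enter the alternating sum with one sign, and blocks of size $7$ enter with the other.

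*Phase 1: the key sensors.* Choose signs $\sigma_i$ with $\sum_i\sigma_ia_i=0$. Use the item sensors with displacements $\eta(M+\sigma_ia_i)$ in blocks of size one. Their displacements sum to $\eta mM$. We get one tiling by giving the negative key sensor a block of size $5$, and another by giving the positive key sensor a block of size $7$. Run each until its key sensor is empty. Each item sensor spends at most $1.1\left(\frac1{4.9}+\frac1{6.9}\right)<\frac12$.

*Phase 2: the item sensors and their partners.* Take an item sensor, with remaining charge $\beta\in[\frac12,1]$, and its partner, with charge $1$. Their displacements cancel. So there is a tiling in which their blocks have sizes $1$ and $5$, and another in which the sizes are $5$ and $1$. The ratio of the item sensor's radius to the partner's is below $\frac12$ in the first tiling and above $1$ in the second. Suitable nonnegative durations therefore consume exactly $(\beta,1)$. Do this for every item sensor.

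*Phase 3: the plain sensors.* All other sensors are now empty. Let $c_j$ be the plain energy spent so far at site $j$. Every tiling so far used one of the $2m+2$ key or partner sensors, with radius at least $0.9$. Plain sensors had radii at most $1.1$. Hence
$$0\le c_j\le\tfrac{11}9(2m+2)\le2N .$$

Integrating $y-N$ over $U$ shows that every tiling satisfies $\sum_i\rho_i(x_i-N)=0$. The energies spent so far satisfy the same identity. The non-plain sensors contribute zero to it: each has spent one unit, their sites are symmetric about the point $N$, and their displacements sum to zero. Thus $\sum_jc_j(s_j-N)=0$.

Let $\bar c$ be the mean of the $c_j$. The vector $c-\bar c\,\mathbf 1$ is orthogonal to $\mathbf 1$ and to $(s_j-N)_j$. So are the $N-2$ linearly independent vectors $\Delta^k$. Consequently,
$$c-\bar c\,\mathbf 1=\sum_{k=2}^{N-1}y_k\Delta^k$$
for some real numbers $y_k$. With $y_0=y_1=0$, we have $2y_j-y_{j-1}-y_{j+1}=c_j-\bar c$ for $1\le j\le N-2$. Summing twice gives $|y_k|\le N^3$. Therefore all coefficients in
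$$c=\Big(\bar c-\sum_ky_k\Big)v^1+\sum_{k=2}^{N-1}y_kv^k$$
are at most $N^4$. It follows that $\pi-c$ is a nonnegative combination of the tilings $v^k$. Running them for the corresponding durations empties the plain sensors. ∎

### 4.3 Forcing Waste

**Lemma 6.** *For a no-instance, $\mathrm{Opt}\le\frac nN\left(1-\frac\eta{2Nn}\right)$.*

*Proof.* Fix a key sensor $\tau$. We claim that every cover has waste $W\ge\min\{2\eta,2\rho_\tau\}$.

Suppose not. Then Lemma 4 gives a set $I$ containing $\tau$. Since $\tau$ belongs to the hub, $I$ contains no partner and no other key sensor. It contains at most one sensor from each item site. The signed sum in Lemma 4 is an integer multiple of $\eta$ and has absolute value below $\eta$, so it vanishes. Thus
$$mM=\sum_{i=1}^m\kappa_i(M+\sigma_ia_i)\qquad\text{for some }\kappa_i\in\{0,\pm1\},\ \sigma_i\in\{\pm1\}.$$
If some $\kappa_i\ne1$, the right side is at most $(m-1)M+A<mM$. Hence every $\kappa_i=1$ and $\sum_i\sigma_ia_i=0$. This contradiction proves the claim.

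Since $\rho_\tau\le2N$, the claim gives $W\ge\eta\rho_\tau/N$ throughout any schedule. If $\tau$ spends energy $\beta\le1$, then Observation 1 yields
$$2n-2NT\ge\eta\beta/N+2(1-\beta)\ge\eta/N,$$
as required. ∎

### 4.4 Assembling the Lower Bound

After rescaling to $[0,1]$, Lemmas 5 and 6 give the following, with $\varepsilon=\eta/(2Nn)$.

**Theorem 2.** *It is NP-hard to decide whether a Strip Cover instance with $n$ unit batteries has optimal lifetime $2n$. Moreover, a Partition instance with $m$ numbers and sum $A$ reduces in polynomial time to computing one $(1+\varepsilon)$-estimate for such an instance, with $1/\varepsilon=O(m^8A)$.*

SETH asserts that for every $\zeta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\zeta)v})$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under SETH, for every $\zeta>0$ there is $\xi>0$ such that Subset Sum with $m$ numbers and target $t$ cannot be solved in time $O(t^{1-\zeta}2^{\xi m})$.

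**Theorem 3.** *Assume SETH and let $\zeta>0$. Even with unit batteries, no algorithm computes $(1+\varepsilon)$-estimates for Strip Cover in time $(1/\varepsilon)^{1-\zeta}\,\mathrm{poly}(L)$. For $\alpha>1$, none does so for $\mathrm{SC}_\alpha$ in time $(1/\varepsilon)^{1/2-\zeta}\,\mathrm{poly}(L)$.*

*Proof.* We may assume $\zeta<\frac12$. Given a Subset Sum instance, discard the numbers above $t$ and let $S$ be the sum of the rest. Append $|S-2t|$ if it is nonzero. This is an equivalent Partition instance with $A=O(mt)$.

Apply Theorem 2 if $\alpha=1$, and Theorem 1 if $\alpha>1$. In both cases $L=\mathrm{poly}(m,\log t)$. The supposed algorithm would solve Subset Sum in time $t^{1-\zeta}\,\mathrm{poly}(m,\log t)\le t^{1-\zeta/2}\,\mathrm{poly}(m)$, contradicting [1]. ∎

## 5 A Matching Approximation Scheme

We now show that the exponent in Theorem 3 is optimal for Strip Cover.

We use the ellipsoid method in the following form [6, Chapter 6]. Suppose a linear program in $n$ variables has a finite optimum, its objective and each constraint have encoding length at most $\ell$, and it has an exact separation oracle. Then the program can be solved using $\mathrm{poly}(n,\ell)$ oracle calls and additional time. The same holds for its dual, with a solution supported on constraints returned by the oracle.

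**Theorem 4.** *For every $\alpha>0$, a schedule for $\mathrm{SC}_\alpha$ with lifetime at least $\mathrm{Opt}/(1+\varepsilon)$ can be found in time $\frac1\varepsilon\,\mathrm{poly}(L,\log\frac1\varepsilon)$.*

*Proof.* Write $\alpha=p/q$ with positive integers $p,q$. Every cover of $[0,1]$ has a radius of at least $1/(2n)$, so every lifetime is at most $T_0=B(2n)^p$. Take the least positive integers $V$ and $g$ with
$$2^{-V}T_0\le\tfrac\varepsilon2\min_ib_i,\qquad(1+2^{-g})^p\le1+\tfrac\varepsilon2 .$$
Let $Y$ consist of the numbers $2^{-v}(1+u2^{-g})$, for integers $1\le v\le V$ and $0\le u\le2^g$. Then $|Y|=O(V/\varepsilon)$. Let $\mathcal C$ be the family of covers whose nonzero radii have the form $y^q$ with $y\in Y$. The corresponding drain rates $y^p$ are rationals of length $\mathrm{poly}(L,\log\frac1\varepsilon)$.

Rounding a radius $\rho\in(0,1]$ up to an allowed value raises its drain rate to at most $(1+\frac\varepsilon2)\rho^\alpha+2^{-V}$. If we round an entire schedule, sensor $i$ therefore spends at most $(1+\varepsilon)b_i$. Hence $\mathrm{LP}(\mathcal C)$ has value at least $\mathrm{Opt}/(1+\varepsilon)$.

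Separation for the dual asks for a minimum-weight cover of $[0,1]$ from $K=n|Y|$ intervals with nonnegative weights. The intervals of one sensor are nested, so at most one of them is needed. Process the intervals in order of their right endpoints. For each interval, compute the cheapest chain of overlapping intervals that starts at $0$ and ends with it. This takes one range-minimum query over the earlier intervals, so separation takes $O(K\log K)$ arithmetic operations. The ellipsoid method then solves $\mathrm{LP}(\mathcal C)$ in the stated time. ∎

## 6 Sublinear Drain

By Theorem 1, for $\alpha\ge1$ the factor $1/\varepsilon$ in Theorem 4 cannot be removed unless P = NP. In this section we remove it for every $\alpha<1$. Here $U=[0,1]$.

Our reductions rely on long chains of ranges. We show that such chains are never cheapest when the drain is sublinear. The proof deletes one sensor and passes the resulting gap along the chain, until it reaches a sensor that can absorb it cheaply.

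**Lemma 7.** *For every $\alpha\in(0,1)$ there is a constant $k(\alpha)$ with the following property. For all locations and all positive weights $w$, every cover minimizing $\mathrm{cost}_w$ has at most $k(\alpha)$ active sensors.*

*Proof.* Choose $S\ge1$, depending only on $\alpha$, so that
$$\varphi(e):=\tfrac S2e^2+(1-\alpha)\left(\tfrac{|e|}2\right)^\alpha\ge2|e|\qquad\text{for all real }e .$$
This is possible because $\alpha<1$, so the second term alone suffices near zero.

Let $\rho$ be a minimum-cost cover, and scale the weights so that its cost is $1$. Any one sensor with radius $1$ is a cover, so every $w_i\ge1$. It follows that $\sum_i\rho_i^\alpha\le1$, and hence $\sum_i\rho_i\le1$.

No active sensor is redundant. Number the active sensors $1,\dots,m$ from left to right, with ranges $[l_i,r_i]$, so that $r_i\ge l_{i+1}$. Let $\mu_i=\alpha w_i\rho_i^{\alpha-1}$ be the marginal cost of sensor $i$. We have $\sum_i\mu_i\rho_i=\alpha$ and $\sum_i\rho_i\ge\frac12$, so some sensor $g$ has $\mu_g\le2$. We will show that $\mu_i\le4S$ for all $i<g$.

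Define $\lambda_{g-1}=0$, and $\lambda_{i-1}=\mu_i-\lambda_i$ for $i=g-1,\dots,1$. These numbers may be negative. For $i\le g$, let $H_i(y)$ be the minimum of
$$\sum_{j=i}^g\mu_j(\rho'_j-\rho_j)$$
over all radii $\rho'_i,\dots,\rho'_g\ge0$ whose ranges cover $[y,r_g]$. This interval is empty if $y>r_g$. The function $H_i$ is nonincreasing. By concavity, the displayed sum is an upper bound on the true change in cost.

We prove by downward induction on $i$ that
$$H_i(l_i-e)\le\lambda_{i-1}e+\varphi(e)\qquad\text{for all real }e, \tag{3}$$
and, when $i<g$, that
$$\lambda_{i-1}-\lambda_i\le2S\rho_i. \tag{4}$$

For $i=g$, take $\rho'_g=\rho_g+\max\{e,0\}$. This gives $H_g(l_g-e)\le2|e|\le\varphi(e)$.

Now let $i<g$. Since $r_i\ge l_{i+1}$, the induction hypothesis and monotonicity give
$$H_{i+1}(r_i-e)\le\lambda_ie+\varphi(e)\qquad\text{for all real }e. \tag{5}$$

To prove (4), switch off sensor $i$ and let sensors $i+1,\dots,g$ cover $[l_i,r_g]$. The result is a cover, so it cannot be cheaper than $\rho$. By (5) with $e=2\rho_i$,
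$$w_i\rho_i^\alpha\le H_{i+1}(l_i)\le2\lambda_i\rho_i+2S\rho_i^2+(1-\alpha)\rho_i^\alpha .$$
On the other hand, $w_i\ge1$ gives
$$w_i\rho_i^\alpha=\mu_i\rho_i+(1-\alpha)w_i\rho_i^\alpha\ge(\lambda_{i-1}+\lambda_i)\rho_i+(1-\alpha)\rho_i^\alpha .$$
Comparing the two bounds proves (4).

To prove (3), first suppose $e\ge-\rho_i$. Take $\rho'_i=\rho_i+e$, so that sensor $i$ covers $[l_i-e,r_i+e]$. By (5),
$$H_i(l_i-e)\le\mu_ie-\lambda_ie+\varphi(e)=\lambda_{i-1}e+\varphi(e).$$

Next suppose $e<-\rho_i$. Take $\rho'_i=0$ and put $e'=e+2\rho_i$. Then $l_i-e=r_i-e'$ and $|e'|<|e|$. By (5) and (4),
$$\begin{aligned}
H_i(l_i-e)&\le-\mu_i\rho_i+\lambda_ie'+\varphi(e')\\
&=\lambda_{i-1}e+(\lambda_{i-1}-\lambda_i)(-e-\rho_i)+\varphi(e')\\
&\le\lambda_{i-1}e+2S\rho_i(-e-\rho_i)+\varphi(e')\\
&=\lambda_{i-1}e+\tfrac S2(e^2-e'^2)+\varphi(e')\\
&\le\lambda_{i-1}e+\varphi(e).
\end{aligned}$$
This completes the induction.

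Summing (4) shows that every $\lambda_i\le2S$. Hence $\mu_i=\lambda_{i-1}+\lambda_i\le4S$ for $i<g$. The same holds for $i>g$ by reflection, and for $i=g$ by the choice of $g$. Since $w_i\ge1$, every active radius is at least $(\alpha/(4S))^{1/(1-\alpha)}$. The radii sum to at most $1$, so $m\le(4S/\alpha)^{1/(1-\alpha)}$. ∎

**Theorem 5.** *For every $\alpha\in(0,1)$, a schedule for $\mathrm{SC}_\alpha$ with lifetime at least $\mathrm{Opt}/(1+\varepsilon)$ can be found in time $\mathrm{poly}(L,\log\frac1\varepsilon)$.*

*Proof.* Consider any $m\le k(\alpha)$ sensors at distinct locations $y_1<\dots<y_m$. Every point of the polyhedron
$$\rho\ge0,\qquad\rho_1\ge y_1,\qquad\rho_j+\rho_{j+1}\ge y_{j+1}-y_j\ \ (1\le j<m),\qquad\rho_m\ge1-y_m$$
is a cover. Let $\mathcal V$ be the set of vertices of all these polyhedra. It consists of $O(n^{k(\alpha)})$ rational vectors and can be listed in polynomial time.

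For positive weights, a minimum-cost cover exists by compactness. By Lemma 7 it lies in one of these polyhedra. The cost is concave and nondecreasing, so its minimum over that polyhedron is attained at a vertex. Thus every cover $\rho$ satisfies
$$\mathrm{cost}_w(\rho)\ge\min_{\rho'\in\mathcal V}\mathrm{cost}_w(\rho').$$
By continuity, this holds for all $w\ge0$. Apply it to an optimal dual solution of $\mathrm{LP}(\mathcal V)$. Observation 2 then shows that $\mathrm{LP}(\mathcal V)$ has value exactly $\mathrm{Opt}$.

The coefficients $\rho_i^\alpha$ may be irrational. Round each nonzero coefficient up to a rational number, by a factor of at most $1+\varepsilon$, and solve the resulting program. Its solution is a feasible schedule of lifetime at least $\mathrm{Opt}/(1+\varepsilon)$. Both steps take time $\mathrm{poly}(L,\log\frac1\varepsilon)$. ∎

## 7 Discussion and Open Problems

For Strip Cover, the ratio $\frac32$ can be lowered to $1+\varepsilon$ but not to $1$, unless P = NP. Under SETH, the best exponent of $1/\varepsilon$ in the running time is exactly one. For $\alpha>1$ our bounds place this exponent between $\frac12$ and $1$, and its value remains open. We have not tried to optimize the polynomial dependence on the input length or the constant $k(\alpha)$.

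Our algorithms use resets and give no new ratio for OnceSC. Their schedules cannot always be converted to set-once schedules with small loss. For $x=(\frac14,\frac34)$ and $b=(1,2)$, resets allow lifetime $\frac{16}3$, while the set-once optimum is $4$. We leave open whether OnceSC has a polynomial-time approximation scheme.
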